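# The conditional athermality capacity of bipartite quantum channels: a one-copy formula and exactly solvable gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badhani and Das determined the conditional athermality capacity of tele-covariant and of no-signaling bipartite channels with trivial output Hamiltonian, in terms of the conditional channel entropy. For general channels, the capacity has been known only as a many-copy limit. We express it through a single copy of a Stinespring isometry, for every finite-dimensional bipartite channel and every full-rank Gibbs state, and prove that it is additive. From this formula we derive a necessary and sufficient condition for the Choi state to attain the capacity. For a unitary gate with trivial Hamiltonian, the condition holds exactly when the nonzero operator Schmidt coefficients are equal. For trivial Hamiltonians we also evaluate the capacity of every two-qubit gate that can be built from two CNOT gates, and the answer is an elliptic integral. It shows that the asymptotic conditional min-entropy of a controlled-phase gate with phase in $(0,\pi)$ lies strictly below its von Neumann conditional entropy. Finally, weak controlled-phase gates become irreversible when the pre-processing and the post-processing must each be free.

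## I. Introduction

### A. Motivation and Background

A bipartite channel $\mathcal N_{A'B'\to AB}$ is thermodynamically useful to the extent that it keeps $A$ out of equilibrium, correlates $A$ with $B$, or carries information from $A'$ to $B$. The resource theory of conditional athermality of Badhani and Das [1] measures these features in one currency, the identity gate. Its free objects are the channels $\mathcal T^\beta\otimes\mathcal Q$. Here $\mathcal T^\beta_{A'\to A}$ always outputs the Gibbs state, and $\mathcal Q_{B'\to B}$ is an arbitrary side channel. Its free operations are the conditional Gibbs-preserving superchannels (CGPSs), which send free objects to free objects.

Suppose that $A$ has a trivial Hamiltonian, and that $\mathcal N$ is tele-covariant or no-signaling from $A'$ to $B$. The main asymptotic result of [1, Theorems 4–7] is that the distillation and formation capacities then satisfy
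$$\mathrm{Dist}^{(\infty,0)}=\mathrm{Cost}^{(\infty,0)}=\tfrac12\big(\log|A|-S[A|B]_{\mathcal N}\big),\tag{1}$$
where $S[A|B]_{\mathcal N}$ is the von Neumann conditional channel entropy [2]. In the tele-covariant case, this is half the superdense coding capacity of the Choi state.

The generalized Stein lemma of Gao, Ji and Liu [3] implies that the two capacities agree for every channel. It gives their value as a limit in which both the input state and the side channel are optimized jointly over many uses. This leaves two questions:

- *Can the capacity of an arbitrary bipartite channel be read from one copy of the channel?*
- *How far do the formulas of [1] extend, and what is the capacity where they fail?*

### B. Main Results

Throughout, systems are finite-dimensional and Gibbs states have full rank. We put two norms on the space containing a Stinespring isometry $V$ of $\mathcal N$. One is the operator norm, and the other measures the zero-error formation cost. With $\|\cdot\|_{[\theta]}$ their complex interpolation norm, we define
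$$G[\mathcal N]:=\lim_{\theta\to0^+}\frac2\theta\log\|V\|_{[\theta]}.\tag{2}$$

Theorem 1 states that $G$ is additive and that, for every channel,
$$\mathrm{Dist}^{(\infty,0)}(\mathcal N,\mathcal T^\beta)=\mathrm{Cost}^{(\infty,0)}(\mathcal N,\mathcal T^\beta)=\tfrac12G[\mathcal N].$$
It also covers products of different channels at any fixed error.

Theorem 2 replaces tele-covariance by two matrix identities that are necessary and sufficient for the Choi state to attain the capacity.

Theorem 3 evaluates $G$ on a two-parameter family of two-qubit gates with trivial Hamiltonian. For $U_t=e^{-it\sigma_z\otimes\sigma_z}$ with $0\le t\le\pi/4$, the capacity is $1+\frac12f(t)$, where
$$f(t):=\log\frac{2}{2-s}+\frac{2s}{\ln2}\int_0^{\sqrt{1-s}}\frac{x^2\,dx}{(1+x^2)\sqrt{(1+x^2)^2-s^2}},\qquad s=\sin2t.\tag{3}$$
Equation (1) would give $1+\frac12h(\sin^2t)$, where $h$ is the binary entropy. That value is too small for every $0<t<\pi/4$. As $t\to0$, we have $f(t)\sim\pi t/(2\ln2)$, whereas $h(\sin^2t)=O(t^2\log\frac1t)$.

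Theorem 4 addresses the question in [1] about smaller classes of free operations. If the pre-processing and the post-processing must each be free, then $U_t$ is asymptotically irreversible for $0<t\le\pi/16$.

| | Earlier work | This paper |
|---|---|---|
| Capacity of a general channel | Many-copy limit [3] | Additive one-copy formula |
| Choi state attains the capacity | If tele-covariant, for trivial Hamiltonian [1] | Exact criterion, for any Hamiltonian |
| Eq. (1), trivial Hamiltonian | True for two classes [1] | False for $U_t$, $0<t<\pi/4$; exact value found |

### C. Related works

Reversibility under all CGPSs follows from [3], and we do not claim it as new. For two fixed channels, the relative entropy is known to be nonadditive [4]. Schmitt and Sutter [5] gave a one-copy variational formula for its regularization, and Xu and Fang [6] studied when one copy attains it. In our problem the second channel is also optimized and may be correlated across uses.

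Complex interpolation is an established tool for quantum entropies [7, 8]. The closest construction we know is that of [9], which interpolates between the trace norm and a dual causal norm to study Rényi conditional mutual information.

Several steps below adapt earlier ideas. The dual bound in Lemma 1 is of the kind used for the fidelity of recovery [10] and in [11]. Lemma 3 is a version, with an optimized side channel, of the Stinespring approximations in [3, 12–14]. Our achievability argument is related to the amplification argument of Wang and Yang [14]. Theorem 2 is in the spirit of the single-copy additivity criteria for states in [15].

### D. Outline

Section II fixes notation. Section III gives the one-copy formula, and Section IV the criterion for the Choi state. Section V treats two-qubit gates and restricted superchannels. Section VI lists open problems. The longer proofs are in the Appendix.

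## II. Preliminaries

### A. Standard notations and definitions

We write $\log$ for the binary logarithm, $\gamma>0$ for the Gibbs state of $A$, and $\pi$ for a maximally mixed state. The channel $\mathcal R^\pi$ always outputs $\pi$. Outputs of different channel uses are noninteracting. Inequalities between maps refer to the completely positive order.

The Choi operator $\Gamma^{\mathcal N}$ acts on $R_AR_BAB$ and has trace $d:=|A'||B'|$. The Choi state is $\Phi^{\mathcal N}=\Gamma^{\mathcal N}/d$.

For an operator $W:A'B'\to ABE$, put $\mathcal N_W(\cdot)=\operatorname{tr}_E[W(\cdot)W^\dagger]$. Let $\widehat W$ be the same array of numbers, with rows indexed by $R_AR_BAB$ and columns by $E$. Then
$$\Gamma^{\mathcal N_W}=\widehat W\widehat W^\dagger,\qquad (W_2^\dagger W_1)^{\mathsf T}=\operatorname{tr}_{AB}[\widehat W_1\widehat W_2^\dagger].\tag{4}$$

A *test* consists of a pure input $\psi_{RA'B'}$ and an effect $0\le\Lambda_{RAB}\le\mathbb 1$. We write
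$$p=\operatorname{tr}[\Lambda\mathcal N(\psi)],\qquad q_{\mathcal Q}=\operatorname{tr}[\Lambda(\mathcal T^\beta\otimes\mathcal Q)(\psi)],\qquad q=\max_{\mathcal Q}q_{\mathcal Q}.$$

We take the one-shot yield and cost in the form given by [1, Theorem 1]:
$$2\,\mathrm{Dist}^{(1,\varepsilon)}=\inf_{\mathcal Q}D_H^{\varepsilon^2}[\mathcal N\|\mathcal T^\beta\otimes\mathcal Q],\qquad 2\,\mathrm{Cost}^{(1,\varepsilon)}=\inf_{\mathcal Q}D_\infty^{\varepsilon}[\mathcal N\|\mathcal T^\beta\otimes\mathcal Q].\tag{5}$$
Here $D_H^\delta$ is the supremum of $-\log q_{\mathcal Q}$ over tests with $p\ge1-\delta$. The quantity $D^\varepsilon_\infty$ is the least $\log\lambda$ such that some channel $\widetilde{\mathcal N}\le\lambda\mathcal T^\beta\otimes\mathcal Q$ is within purified distance $\varepsilon$ of $\mathcal N$ on all inputs $\psi_{RA'B'}$. The capacities are the rates per use, in the limits $n\to\infty$ and then $\varepsilon\to0$.

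For $\gamma=\pi$, the conditional entropies are
$$S^\varepsilon_\infty[A|B]_{\mathcal N}=\log|A|-2\,\mathrm{Cost}^{(1,\varepsilon)},\qquad S[A|B]_{\mathcal N}=\log|A|-\inf_{\mathcal Q}\sup_\psi D\big(\mathcal N(\psi)\|(\mathcal R^\pi\otimes\mathcal Q)(\psi)\big).$$

### B. Complex interpolation

Let $\|\cdot\|_{[0]}$ and $\|\cdot\|_{[1]}$ be norms on a finite-dimensional complex vector space. A function $F$ with values in this space is *admissible* if it is bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. Put $m_j(F)=\sup_{\tau\in\mathbb R}\|F(j+i\tau)\|_{[j]}$ and, for $0<\theta<1$,
$$\|W\|_{[\theta]}:=\inf\{m_0(F)^{1-\theta}m_1(F)^\theta:\ F\text{ admissible},\ F(\theta)=W\}.\tag{6}$$
Multiplying $F$ by $c^{z-\theta}$ leaves the product unchanged. So for $W\neq 0$ we may give $m_0(F)$ any positive value.

Dual norms carry a star. We use three standard facts [16, Theorems 4.1.2 and 4.6.1, Corollary 4.5.2, Lemma 4.3.2].

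- **(I1)** Equation (6) defines a norm, and $\theta\mapsto\ln\|W\|_{[\theta]}$ is convex on $[0,1]$ for $W\ne0$.
- **(I2)** The dual of $\|\cdot\|_{[\theta]}$ is the interpolation norm of the two dual norms.
- **(I3)** Let $P_j(\theta,\tau)=\frac{\sin\pi\theta}{2(\cosh\pi\tau-(-1)^j\cos\pi\theta)}$. These kernels have masses $1-\theta$ and $\theta$ for $j=0,1$. Every admissible $F$ satisfies
$$F(\theta)=\sum_j\int F(j+i\tau)P_j\,d\tau,\qquad \ln\|F(\theta)\|_{[\theta]}\le\sum_j\int\ln\|F(j+i\tau)\|_{[j]}\,P_j\,d\tau.$$

## III. Conditional athermality capacity from one copy

On operators $W:A'B'\to ABE$, let $\|W\|_{[0]}$ be the operator norm, and let
$$\|W\|_{[1]}:=\min\{b\ge0:\ \mathcal N_W\le b^2\,\mathcal T^\beta\otimes\mathcal Q\text{ for some channel }\mathcal Q\}.$$
Set $\kappa^2:=d\,|B|\,\|\gamma^{-1}\|_\infty$.

**Lemma 1.** *The function $\|\cdot\|_{[1]}$ is a norm, and $\|W\|_{[0]}\le\|W\|_{[1]}\le\kappa\|W\|_{[0]}$. For any two collections of systems and $0\le\theta\le1$, we have $\|W\otimes W'\|_{[\theta]}=\|W\|_{[\theta]}\|W'\|_{[\theta]}$.*

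*Proof.* Suppose that $\mathcal N_{W_i}\le b_i^2\,\mathcal T^\beta\otimes\mathcal Q_i$ with $b_i>0$. Then
$$\mathcal N_{W_1+W_2}\le(b_1+b_2)\Big(\frac{\mathcal N_{W_1}}{b_1}+\frac{\mathcal N_{W_2}}{b_2}\Big)\le(b_1+b_2)\,\mathcal T^\beta\otimes(b_1\mathcal Q_1+b_2\mathcal Q_2),$$
which gives the triangle inequality. Taking traces gives $\|W\|_{[0]}\le\|W\|_{[1]}$. The upper bound follows from $\widehat W\widehat W^\dagger\le d\|W\|_{[0]}^2\mathbb 1$, with $\mathcal Q=\mathcal R^\pi$.

Both endpoint norms are submultiplicative under tensor products, and so is the trace norm $\|\cdot\|^*_{[0]}$. We show the same for $\|\cdot\|^*_{[1]}$.

Write a functional as $\omega(W)=\operatorname{tr}[w^\dagger\widehat W]$. We have $\widehat W\widehat W^\dagger\le\Gamma$ exactly when $\widehat W=\Gamma^{1/2}K$ for a contraction $K$. Hence $\|\omega\|^*_{[1]}=\max_{\mathcal Q}\|(\Gamma^{\mathcal T^\beta\otimes\mathcal Q})^{1/2}w\|_1$.

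Alberti's formula [17] reads $2\|\Gamma^{1/2}w\|_1=\inf_{X>0}(\operatorname{tr}[ww^\dagger X^{-1}]+\operatorname{tr}[\Gamma X])$. Applying the minimax theorem and rescaling $X$, we get
$$(\|\omega\|^*_{[1]})^2=\inf_{X>0}\operatorname{tr}[ww^\dagger X^{-1}]\ \mathsf q(X),$$
where, by semidefinite duality,
$$\mathsf q(X):=\max_{\mathcal Q}\operatorname{tr}[X\Gamma^{\mathcal T^\beta\otimes\mathcal Q}]=\min\{\operatorname{tr}Y:\ \operatorname{tr}_{R_AA}[\gamma X]\le Y_{R_B}\otimes\mathbb 1_B\}.\tag{7}$$
Tensor products of feasible pairs $(X,Y)$ are feasible, which proves the claim.

Taking products of admissible functions now shows that $\|\cdot\|_{[\theta]}$ is submultiplicative. By (I2), so is its dual. Evaluating a product of norming functionals on $W\otimes W'$ gives equality. ∎

Let $V$ be a Stinespring isometry of $\mathcal N$. Contractions on $E$ increase neither endpoint norm, so $\|V\|_{[\theta]}$ depends only on $\mathcal N$ and $\gamma$. Since $\|V\|_{[0]}=1$, (I1) shows that $\frac2\theta\log\|V\|_{[\theta]}$ is nondecreasing in $\theta$. It lies in $[0,2\log\kappa]$, so the limit (2) exists.

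**Lemma 2.** *For $0\le\theta\le1$,*
$$2^{\theta G[\mathcal N]/2}\le\|V\|_{[\theta]}\le2^{\theta G[\mathcal N]/2}\,e^{7\kappa^2\theta^2}.$$

The proof is in Appendix A. In particular, the limit (2) is uniform in $V$, so $G$ is a continuous function of $V$.

**Theorem 1 (One-copy formula).** *The function $G$ is additive under tensor products. For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\mathcal N_1,\dots,\mathcal N_n$ be finite-dimensional bipartite channels with full-rank Gibbs states and constants $\kappa_1,\dots,\kappa_n$. Then $\mathrm{Dist}^{(1,\varepsilon)}$ and $\mathrm{Cost}^{(1,\varepsilon)}$ of $\bigotimes_i\mathcal N_i$ both lie within $c_\varepsilon(\sum_i\kappa_i^2)^{1/2}$ of $\frac12\sum_iG[\mathcal N_i]$.*

*In particular, both capacities of $\mathcal N$ equal $\frac12G[\mathcal N]$. For $\gamma=\pi$ and every $\varepsilon\in(0,1)$,*
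$$\lim_{n\to\infty}\frac1nS^\varepsilon_\infty[A^n|B^n]_{\mathcal N^{\otimes n}}=\log|A|-G[\mathcal N].\tag{8}$$

The proof is in Appendix B. To evaluate $G$, we use analytic functions as certificates. Put $\nu(\tau)=\frac{\pi}{2(\cosh\pi\tau-1)}$.

**Proposition 1.** *(i) Let $F$ be admissible and analytic near $0$, with $F(0)=V$ and $m_0(F)\le1$. Then*
$$\tfrac{\ln2}2\,G[\mathcal N]\le\ln m_1(F)+\lambda_{\max}\big(-\operatorname{Re}V^\dagger F'(0)\big).$$
*(ii) Let $\omega_z$ be an admissible family of functionals, analytic near $0$, with $\omega_0(V)=1$. Suppose that $\|\omega_{1+i\tau}\|^*_{[1]}\le m$ and $\ln\|\omega_{i\tau}\|^*_{[0]}\le u(\tau)$ for all $\tau$, where $\int|u|\nu<\infty$. Then*
$$\tfrac{\ln2}2\,G[\mathcal N]\ge\operatorname{Re}\omega_0'(V)-\ln m-\int u\,\nu\,d\tau.$$

*Proof.* (i) Replacing $F$ by $m_1(F)^{-z}F(z)$, we may assume $m_1(F)=1$. Let $H=-F'(0)$ and fix $c>0$. Then
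$$(1+\theta/c)V=F(\theta)+(\theta/c)(V+cH)+O(\theta^2).$$
Since $\|F(\theta)\|_{[\theta]}\le1$ and $\|\cdot\|_{[\theta]}\le\kappa^\theta\|\cdot\|_{[0]}$, we obtain
$$\|V\|_{[\theta]}\le1+\frac\theta c\big(\|V+cH\|_{[0]}-1\big)+O(\theta^2).$$
Let $\theta\to0$. Then let $c\to0$, using $\|V+cH\|_{[0]}=1+c\,\lambda_{\max}(\operatorname{Re}V^\dagger H)+O(c^2)$.

(ii) By (I2) and (I3),
$$\ln|\omega_\theta(V)|\le\ln\|V\|_{[\theta]}+\theta\ln m+\int uP_0\,d\tau.$$
Divide by $\theta$. We have $P_0/\theta\le\nu$ and $P_0/\theta\to\nu$, so dominated convergence finishes the proof. ∎

## IV. Choi state and superdense coding

Write $\Gamma=\Gamma^{\mathcal N}$, and define
$$\Sigma:=\mathbb 1_{R_A}\otimes\gamma_A\otimes\frac{\Gamma_{R_BB}}{|A'|},\qquad G_{\rm Choi}[\mathcal N]:=\frac1d\operatorname{tr}[\Gamma(\log\Gamma-\log\Sigma)].$$
The operator $\Sigma$ is the Choi operator of a free channel, and its support contains that of $\Gamma$. Powers and logarithms are taken on supports.

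For $\gamma=\pi$, we have $G_{\rm Choi}=\log(|A'||A|)-S(R_AA|R_BB)_{\Phi^{\mathcal N}}$. This is the superdense coding expression in [1].

**Theorem 2 (Criterion for the Choi state).** *For every finite-dimensional bipartite channel and full-rank Gibbs state, $G[\mathcal N]\ge G_{\rm Choi}[\mathcal N]$. Equality holds if and only if both of the following hold:*

*(a) $\operatorname{tr}_{AB}[\Sigma^{i\tau}\Gamma\,\Sigma^{-i\tau}]=\mathbb 1_{R_AR_B}$ for all real $\tau$;*

*(b) $\operatorname{tr}_{AB}[(\log\Gamma-\log\Sigma)\Gamma]$ is a multiple of $\mathbb 1_{R_AR_B}$.*

The proof is in Appendix C. Condition (a) amounts to finitely many matrix equations, one for each ratio of nonzero eigenvalues of $\Sigma$.

If $\gamma=\pi$ and $\mathcal N$ is tele-covariant, then $\Gamma$ and $\Sigma$ are invariant under the covariance group. Both partial traces then commute with a one-design, so (a) and (b) hold. This recovers the superdense coding formula of [1, Theorem 5].

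**Corollary 1.** *Let $\gamma=\pi$. A bipartite unitary channel $\mathcal U$ satisfies $G[\mathcal U]=G_{\rm Choi}[\mathcal U]$ if and only if its nonzero operator Schmidt coefficients are all equal.*

*Proof.* Let $U=\sum_ks_kA_k\otimes B_k$ be the operator Schmidt decomposition, with $s_k>0$. Here $E$ is trivial and $\Gamma=\widehat U\widehat U^\dagger$. We have $(\log\Gamma-\log\Sigma)\widehat U=\widehat{U'}$, where $U'=\sum_k(c-2\log s_k)s_kA_k\otimes B_k$ for a constant $c$.

By (4), condition (b) says that $U^\dagger U'\propto\mathbb 1$, that is, $U'\propto U$. This holds exactly when the $s_k$ are equal. In that case $\widehat U$ is an eigenvector of $\Sigma$, so (a) holds too. ∎

## V. Examples: Two-qubit gates

In this section all inputs and outputs of the gates are qubits, and $\gamma=\pi$.

### A. Exact capacities

Let $U_{t,t'}=\exp[-i(t\,\sigma_z\otimes\sigma_z+t'\sigma_x\otimes\sigma_x)]$, so that $U_t=U_{t,0}$. Local unitaries do not change $G$. Up to local unitaries, every gate that can be built from two CNOT gates and single-qubit gates has this form with $t,t'\in[0,\pi/4]$ [18]. The controlled-phase gate with phase $\varphi\in[0,\pi]$ corresponds to $U_{\varphi/4}$.

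**Theorem 3 (Capacity of two-CNOT gates).** *Let $\gamma=\pi$ and $t,t'\in[0,\pi/4]$. With $f$ as in (3),*
$$\mathrm{Dist}^{(\infty,0)}(\mathcal U_{t,t'},\mathcal R^\pi)=\mathrm{Cost}^{(\infty,0)}(\mathcal U_{t,t'},\mathcal R^\pi)=1+\tfrac12\big(f(t)+f(t')\big).$$

The proof, in Appendix D, builds matching certificates from Jacobi elliptic functions.

**Corollary 2.** *For $0<t<\pi/4$ and $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nS_\infty^\varepsilon[A^n|B^n]_{\mathcal U_t^{\otimes n}}=-1-f(t)<-1-h(\sin^2t)=S[A|B]_{\mathcal U_t}.$$

*Proof.* The first equality follows from (8) and Theorem 3. The operator Schmidt coefficients of $U_t$ are $2\cos t$ and $2\sin t$, so $G_{\rm Choi}=2+h(\sin^2t)$. They are unequal, so Corollary 1 gives the strict inequality.

It remains to compute $S[A|B]$. The maximally entangled input gives $S[A|B]\le1-G_{\rm Choi}$.

For the converse, let $\mathcal Q$ apply $\sigma_z$ with probability $\sin^2t$. Consider $D(\mathcal U_t(\psi)\|(\mathcal R^\pi\otimes\mathcal Q)(\psi))$ as a function of $\rho=\psi_{A'B'}$. This function is concave: purify a mixture with a flag in the reference, and measure the flag.

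Both channels are covariant under $\sigma_z\otimes\mathbb 1$, $\mathbb 1\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$. They are also covariant under complex conjugation followed by $\sigma_x\otimes\mathbb 1$. Averaging over these symmetries sends every $\rho$ to $\pi$. So the maximally entangled input is optimal, and its value is $G_{\rm Choi}$. ∎

For the controlled-$S$ gate, $t=\pi/8$, the two sides are approximately $-1.73$ and $-1.60$.

By [3, Theorem 2], the limit (8) also equals $\lim_n\frac1nS[A^n|B^n]_{\mathcal N^{\otimes n}}$. Hence the von Neumann conditional channel entropy is not additive, while its regularization is additive by Theorem 1.

### B. Irreversibility under stepwise free superchannels

A CGPS has to preserve free objects only as a whole. We now require this of each stage, modelling the class on the circuits of [1, Appendix E] with memories added.

Let $M_A$ and $M_B$ be finite-dimensional memories, where $M_A$ may have any Hamiltonian. Consider
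$$\Theta(\mathcal M)=\mathcal D_{M_AAM_BB\to CD}\circ\mathcal M\circ\mathcal E_{C'D'\to M_AA'M_BB'}.$$
We call $\Theta$ *stepwise free* if there are channels $\mathcal Q_1$ from $D'$ to $M_BB'$ and $\mathcal Q_2$ from $M_BB$ to $D$ such that
$$\operatorname{tr}_{A'}\circ\,\mathcal E=\mathcal T^\beta_{C'\to M_A}\otimes\mathcal Q_1,\qquad\mathcal D(\gamma_{M_A}\otimes\gamma_A\otimes\,\cdot\,)=\gamma_C\otimes\mathcal Q_2(\cdot).$$
Every such $\Theta$ is a CGPS. Any two-qubit gate can still be formed from two qubit identity gates, by sending both inputs through them.

**Theorem 4.** *Let $\gamma=\pi$ and $0<t\le\pi/16$. Under stepwise free superchannels acting on parallel uses, with vanishing error, the distillation rate of $\mathcal U_t$ is at most $1+0.957\,t$. Its formation rate is at least $1+0.98\,t$.*

*Proof.* We use the following theorem of Childs, Leung, Verstraete and Vidal [19]. With arbitrary local ancillas, evolution under $\sigma_z\otimes\sigma_z$ raises the entanglement entropy of a pure state at rate at most
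$$\alpha_0=2\max_x\sqrt{x(1-x)}\log\frac x{1-x}<1.913.$$

Suppose that $\Theta(\mathcal U_t^{\otimes n})$ is within $\varepsilon$ of $\mathrm{id}_m\otimes\mathcal Q$. Feed $C'$ with half of a maximally entangled state on $RC'$, and feed $D'$ with a fixed state. Give $R$ a trivial Hamiltonian, and write $\Delta(K|L)=D(\rho_{KL}\|\gamma_K\otimes\rho_L)$.

After $\mathcal E$, we have $\Delta(RM_A|M_BB'^n)=0$. The gates are unitary and leave the state of $RM_A$ unchanged. So after the gates,
$$\Delta(RM_AA^n|M_BB^n)=n-S(A'^n|RM_AM_BB'^n)+S(M_BB^n)-S(M_BB'^n)\le n(2+\alpha_0t).$$
Here we used $S(A'^n|\,\cdot\,)\ge-n$ and applied [19] to a purification, one gate at a time.

Now apply data processing under $\mathcal D$, followed by the test for maximal entanglement on $RC$. This gives $2(1-\varepsilon^2)\log m-1\le n(2+\alpha_0t)$, which is the distillation bound.

For formation, recall that $\mathrm{id}_m\le m^2\mathcal R^\pi$. Any channel formed from $\mathrm{id}_m\otimes\mathcal Q$ by a CGPS is therefore bounded by $m^2$ times a free channel. By (5) and Theorem 3, the rate is at least $1+f(t)/2$.

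Since $s\le\sin(\pi/8)$, the integral in (3) is at least
$$\int_0^{\sqrt{1-s}}\frac{x^2\,dx}{(1+x^2)^2}\ge\frac12\Big[\arctan x-\frac{x}{1+x^2}\Big]_{x=0.7856}>0.09.$$
On this range, $2t=\arcsin s\le s+s^3/5$. Therefore $f(t)\ln2\ge0.68s+s^2/8\ge1.36\,t$, and so $f(t)\ge1.96\,t$. ∎

## VI. Discussions

The conditional athermality capacity is an additive function of one copy of the channel, but in general it is not given by the von Neumann conditional channel entropy. Formula (2) involves an optimization over analytic functions. We have solved that optimization only for the channels satisfying the criterion of Theorem 2 and for the gates of Theorem 3.

Three problems remain open. The first is to evaluate $G$ for two-qubit gates that need three CNOT gates. The second is to characterize all channels that obey (1), since Theorem 2 decides this only when the Choi state attains $S[A|B]$. The third is to find the exact rates under stepwise free superchannels.

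## Appendix

### A. Proof of Lemma 2

The lower bound follows from monotonicity in $\theta$. Put $\ell=1+\ln\kappa\le\kappa$. If $\theta>1/(4\ell)$, then $\ln\|V\|_{[\theta]}\le\theta\ln\kappa\le7\kappa\ell\theta^2$, and we are done.

So let $0<\vartheta<\theta\le1/(4\ell)$, and take $b$ with $\|V\|_{[\vartheta]}^{1/\vartheta}<b\le e^\ell$. Choose an admissible $F$ with $F(\vartheta)=V$, $m_0(F)\le1$ and $m_1(F)\le b$. We modify $F$ so that it takes the value $V$ at $\theta$.

*Step 1: the component along $V$.* For a unit vector $\psi$, let $g(z)=e^{-\ell z}\langle\psi|V^\dagger F(z)|\psi\rangle$. The three-lines theorem gives $|g|\le1$, and $g(\vartheta)=e^{-\ell\vartheta}$. So $H=(1-g)/(1+g)$ maps the open strip into the right half-plane.

The map $z\mapsto\tan(\pi z/2)$ identifies the strip with that half-plane. The hyperbolic metric $|dw|/\operatorname{Re}w$ dominates $|dw|/|w|$. The Schwarz–Pick lemma therefore yields
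$$|1-g(\theta)|\le2|H(\theta)|\le2\tanh\Big(\frac{\ell\vartheta}2\Big)\frac{\tan(\pi\theta/2)}{\tan(\pi\vartheta/2)}\le\frac{2\ell}\pi\tan\frac{\pi\theta}2=:\eta.$$
In our range, $\eta\le\ell\theta(1+\theta/3)<0.271$.

Let $M=e^{-\ell\theta}V^\dagger F(\theta)$. We have shown that $\mathbb 1-M$ has numerical radius at most $\eta$. Hence
$$\|M^{-1}\|_\infty\le\frac1{1-\eta},\qquad\|M^{-1}-\mathbb 1\|_\infty\le\frac{2\eta}{1-\eta}\le3\ell\theta.$$

*Step 2: the correction.* Define
$$L(z)=\mathbb 1-\frac{2\theta}{z+\theta}(\mathbb 1-VV^\dagger),\qquad\widetilde F(z)=e^{-\ell\theta}L(z)F(z)M^{-1}.$$
The operator $L(z)$ is a contraction on the strip, and $L(\theta)=VV^\dagger$. So $\widetilde F(\theta)=V$, and
$$\ln m_0(\widetilde F)\le-\ell\theta+\eta+\eta^2\le2\ell^2\theta^2.$$

On $\operatorname{Re}z=1$ we have $\|L-\mathbb 1\|_\infty\le2\theta$, so $\|LFM^{-1}-F\|_{[0]}\le5\ell\theta b$. Lemma 1 then gives $m_1(\widetilde F)\le b(1+5\kappa\ell\theta)$. Therefore
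$$\theta^{-1}\ln\|V\|_{[\theta]}\le\ln b+7\kappa^2\theta.$$
Let $b$ decrease to $\|V\|_{[\vartheta]}^{1/\vartheta}$, and then let $\vartheta\to0$. ∎

### B. Proof of Theorem 1

An *$(a,b)$-splitting* is a decomposition $V=V_0+V_1$ with $\|V_0\|_{[0]}\le a$ and $\|V_1\|_{[1]}\le b$.

**Lemma 3.** *Let $0<a<1$ and $b>0$.*

*(i) An $(a,b)$-splitting exists if $a^{1-\theta}b^\theta>\|V\|_{[\theta]}$ for some $\theta\in(0,1)$.*

*(ii) An $(a,b)$-splitting exists if every test satisfies $p\le a^2+b^2q$.*

*(iii) Given an $(a,b)$-splitting, there is a $\mathcal Q$ such that $\sqrt p\le a+b\sqrt{q_{\mathcal Q}}$ for every test. There are also channels $\widetilde{\mathcal N}$ and $\mathcal Q'$ with $\widetilde{\mathcal N}\le(b^2+1)\mathcal T^\beta\otimes\mathcal Q'$ and $\widetilde{\mathcal N}$ within purified distance $2\sqrt a$ of $\mathcal N$.*

*Proof.* (i) Choose $F$ with $F(\theta)=V$, $m_0(F)\le a$ and $m_1(F)\le b$. The two integrals in (I3) form a splitting.

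(ii) By the separation theorem, it suffices to show that $|\omega(V)|\le a+b\|\omega\|^*_{[1]}$ whenever $\|\omega\|^*_{[0]}=1$. The singular value decomposition gives unit vectors $\varphi,\psi$ with $\omega(W)=\langle\varphi|\mathbb 1_R\otimes W|\psi\rangle$.

Apply the minimax theorem to $\Lambda$ and $\mathcal Q$ for this input $\psi$. We obtain a $\mathcal Q$ with
$$\mathcal N(\psi)\le b^2(\mathcal T^\beta\otimes\mathcal Q)(\psi)+\Xi,\qquad\Xi\ge0,\quad\operatorname{tr}\Xi\le a^2.$$

Let $U$ be a Stinespring isometry of $\mathcal T^\beta\otimes\mathcal Q$, and let $\xi$ purify $\Xi$. The vector $bU\psi\oplus\xi$ purifies the right-hand side. So $V\psi=bK_1U\psi+K_2\xi$ for contractions $K_1,K_2$ from the purifying systems to $E$. Since $\|K_1U\|_{[1]}\le1$, the required bound follows.

(iii) Take $\mathcal Q$ with $\mathcal N_{V_1}\le b^2\mathcal T^\beta\otimes\mathcal Q$. The first claim is the triangle inequality for $\|\sqrt\Lambda\,V\psi\|$.

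For the second, $\widetilde V=V_1/(1+a)$ is a contraction. Set
$$\widetilde{\mathcal N}(\cdot)=\mathcal N_{\widetilde V}(\cdot)+\operatorname{tr}[(\mathbb 1-\widetilde V^\dagger\widetilde V)(\cdot)]\,\gamma_A\otimes\pi_B.$$
This channel is bounded by $\mathcal T^\beta\otimes(b^2\mathcal Q+\mathcal R^\pi)$. On every input, its root fidelity with $\mathcal N$ is at least $\operatorname{Re}\langle V\psi|\widetilde V\psi\rangle\ge(1-a)/(1+a)$. This gives the distance bound. ∎

*Proof of Theorem 1.* Additivity follows from Lemma 1. Let $V=\bigotimes_iV_i$, $G=\sum_iG[\mathcal N_i]$ and $v=\sum_i\kappa_i^2\ge1$. Lemmas 1 and 2 give
$$2^{\theta G/2}\le\|V\|_{[\theta]}\le2^{\theta G/2}e^{7v\theta^2}.\tag{9}$$

*Upper bounds.* Take $\theta=1/(2\sqrt v)$ and $b=2^{G/2}(6/a)^{1/\theta}$. Since $e^{7/4}<6$, Lemma 3(i) gives an $(a,b)$-splitting, and
$$2\log b=G+4\sqrt v\log(6/a).$$
Now use Lemma 3(iii). The choice $a=\varepsilon^2/4$ gives $2\,\mathrm{Cost}^{(1,\varepsilon)}\le2\log b+1$. The choice $a=\frac12\sqrt{1-\varepsilon^2}$ gives $2\,\mathrm{Dist}^{(1,\varepsilon)}\le2\log(b/a)$.

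*Lower bounds.* Fix $\delta\in(0,1)$, and let $q_*$ be the least value of $q$ among tests with $p\ge1-\delta$. It is positive because $p\le\|V\|^2_{[1]}q$.

Every test satisfies $p\le1-\delta+q/q_*$. So Lemma 3(ii) gives a splitting with $a=\sqrt{1-\delta}$ and $b=q_*^{-1/2}$. Denote its two parts by $W_0$ and $W_1$, and note that $\|W_1\|_{[0]}\le2$. For $\theta\le1/2$, (I1) gives
$$\|W_1\|_{[\theta]}\le2b^\theta,\qquad\|W_0\|^2_{[\theta]}\le a\|W_0\|_{[2\theta]}\le a\big(\|V\|_{[2\theta]}+2b^{2\theta}\big).$$
Put $x=(b\,2^{-G/2})^\theta$. The triangle inequality and (9) yield
$$1\le\sqrt{a\,(e^{28v\theta^2}+2x^2)}+2x.$$

Choose $\theta=c/\sqrt v$, where $c\in(0,\frac12]$ depends only on $\delta$ and satisfies $ae^{28c^2}<1$. Then $x\ge x_0$ for some $x_0\in(0,1)$ depending only on $\delta$. Thus
$$-\log q_*\ge G-\frac{2\sqrt v}c\log\frac1{x_0}.$$

With $\delta=\varepsilon^2$, this is the lower bound on $2\,\mathrm{Dist}^{(1,\varepsilon)}$. For the cost, take $\delta=(1-\varepsilon)/2$. If $\widetilde{\mathcal N}\le\lambda\mathcal T^\beta\otimes\mathcal Q$ is within $\varepsilon$ of $\bigotimes_i\mathcal N_i$, the optimal test gives $\delta\le p-\varepsilon\le\lambda q_*$. This bounds $\log\lambda$ from below. ∎

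### C. Proof of Theorem 2

Choose the dilation with $\widehat V=\Gamma^{1/2}$. Define the entire functions
$$\widehat F(z)=\Sigma^{z/2}\Gamma^{(1-z)/2},\qquad\omega_z(W)=\frac1d\operatorname{tr}[F(-\bar z)^\dagger W]=\frac1d\operatorname{tr}[\Gamma^{(1+z)/2}\Sigma^{-z/2}\widehat W].$$
Both are admissible, with $F(0)=V$ and $\omega_0(V)=1$.

Put $K=-2V^\dagger F'(0)$. By (4),
$$K^{\mathsf T}=\operatorname{tr}_{AB}[(\ln\Gamma-\ln\Sigma)\Gamma],\qquad\omega_0'(V)=\frac{\operatorname{tr}K^\dagger}{2d}=\frac{\ln2}2G_{\rm Choi}.$$
So (b) says that $K$ is scalar. Again by (4), condition (a) says that every $F(i\tau)$ is an isometry.

*Boundary norms.* On $\operatorname{Re}z=1$ we have $\widehat F\widehat F^\dagger\le\Sigma$, so $m_1(F)\le1$.

Next let $\operatorname{Re}z=1$ and $\mathcal N_W\le\mathcal T^\beta\otimes\mathcal Q$. The Cauchy–Schwarz inequality gives
$$d^2|\omega_z(W)|^2\le\operatorname{tr}[\Gamma]\,\operatorname{tr}[\Gamma\,\Sigma^{-z/2}\Gamma^{\mathcal T^\beta\otimes\mathcal Q}\Sigma^{-\bar z/2}].$$
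The factors of $\gamma$ cancel, so the operator multiplying $\Gamma$ in the last trace acts only on $R_BB$. That trace is therefore at most $|A'|\operatorname{tr}\Gamma^{\mathcal Q}=d$. Hence $\|\omega_{1+i\tau}\|^*_{[1]}\le1$.

Finally, $F(i\tau)$ has $d$ singular values, and their squares sum to $d$. So
$$\|\omega_{i\tau}\|^*_{[0]}=\|F(i\tau)\|_1/d\le1,$$
with equality exactly when $F(i\tau)$ is an isometry. Proposition 1(ii) with $u=0$ gives $G\ge G_{\rm Choi}$.

*Sufficiency.* Under (a) and (b), we have $m_0(F)=1$ and $K=(\ln2)G_{\rm Choi}\mathbb 1$. Proposition 1(i) gives $G\le G_{\rm Choi}$.

*Necessity of (a).* If (a) fails, then $\|\omega_{i\tau}\|^*_{[0]}$ is bounded away from $1$ on some closed interval of positive length not containing $0$. Take $u$ to be a small negative constant there and zero elsewhere. Proposition 1(ii) gives $G>G_{\rm Choi}$.

*Necessity of (b).* Suppose that (a) holds and (b) fails. Differentiating $F(i\tau)^\dagger F(i\tau)=\mathbb 1$ at $\tau=0$ shows that $K$ is Hermitian. So there is a traceless Hermitian $J$ on $A'B'$ with $\|J\|_\infty\le1$ and $\operatorname{tr}[KJ]>0$.

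For $0<\epsilon\le\frac12$ and $L>0$, set
$$\widetilde\omega_z(W)=\omega_z\big(W(\mathbb 1+\epsilon e^{-Lz}J)\big).$$
Since $\operatorname{tr}J=0$, we have $\widetilde\omega_0(V)=1$ and $\widetilde\omega_0'(V)=\omega_0'(V)+\epsilon\operatorname{tr}[KJ]/(2d)$.

Lemma 1 gives $\|\widetilde\omega_{1+i\tau}\|^*_{[1]}\le1+\kappa\epsilon e^{-L}$. On the other boundary, we use $|x+iy|\le x+y^2$ for $x\ge\frac12$ to get
$$\|\widetilde\omega_{i\tau}\|^*_{[0]}\le\tfrac1d\|\mathbb 1+\epsilon e^{-iL\tau}J\|_1\le1+\epsilon^2\sin^2(L\tau).$$

Proposition 1(ii) now gives
$$\tfrac{\ln2}2(G-G_{\rm Choi})\ge\epsilon\Big(\frac{\operatorname{tr}[KJ]}{2d}-\kappa e^{-L}\Big)-\epsilon^2\int\sin^2(L\tau)\,\nu(\tau)\,d\tau.$$
The integral is finite. So the right-hand side is positive if we take $L$ large and then $\epsilon$ small. ∎

### D. Proof of Theorem 3

**Lemma 4.** *Let $0<t<\pi/4$ and $s=\sin2t$. There are $\mu,\Pi>0$ and functions $a_0,a_1,c_0,c_1$, bounded and analytic on the closed strip $0\le\operatorname{Re}\zeta\le\mu$, with the following properties.*

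1. *$a_0c_0+a_1c_1=1$. Also $(a_0,a_1)(0)=(\cos t,\sin t)$ and $a_j'(0)=-s\,a_j(0)$.*
2. *On $\operatorname{Re}\zeta=0$, we have $|a_0\pm ia_1|=1$ and $|c_0+ic_1|+|c_0-ic_1|=2$.*
3. *On $\operatorname{Re}\zeta=\mu$, we have $|c_0|=|c_1|=\Pi$ and $|a_0|+|a_1|=1/\Pi$.*
4. *$s\mu-\ln\Pi=\frac{\ln2}2f(t)$.*

*Proof.* We use Jacobi functions [20] of modulus $k$, where $k^2=2s/(1+s)$. Let $\mathsf K,\mathsf K'$ be the quarter periods and $k'=\sqrt{1-k^2}$. Put
$$x(\zeta)=\sqrt{1-s}\ \operatorname{sc}(\sqrt{1+s}\,\zeta,k),\qquad y=x'.$$
Then $y^2=(1+x^2)^2-s^2$, $x(0)=0$ and $y(0)=\cos2t$. Let $\mu>0$ be the first point where $x=\sqrt{1-s}$, that is, where $\operatorname{sn}^2=\frac12$.

The poles of $\operatorname{sc}$ have real parts that are odd multiples of $\mathsf K$. The zeros of $1+x^2$ occur where $\operatorname{sn}^2=1/s$. Modulo $2\mathsf K$ and $2i\mathsf K'$, these are the arguments $\pm w_0+i\mathsf K'$, where $w_0\in(0,\mathsf K)$ and $\operatorname{sn}^2w_0=(1+s)/2>\frac12$. Neither set meets our closed strip. By periodicity in the imaginary direction, $x$, $y$ and $1/(1+x^2)$ are bounded there.

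Define $\phi,\delta,r$ by $\phi(0)=t$, $\delta(0)=0$, $r(0)=1$ and
$$\phi'=-\frac{sx}{1+x^2},\qquad\delta'=\frac y{1+x^2},\qquad(\ln r)'=-\frac s{1+x^2}.$$
On $[0,\mu]$ we have $\delta=\arctan x$ and $\phi=\frac12\arcsin\frac s{1+x^2}$. By analytic continuation, throughout the strip,
$$\tan\delta=x,\qquad\cos^2\delta=\frac1{1+x^2},\qquad\sin2\phi=\frac s{1+x^2},\qquad\cos2\phi=\frac y{1+x^2}.\tag{10}$$
With $\chi=\phi+\delta$, set
$$(a_0,a_1)=r(\cos\phi,\sin\phi),\qquad(c_0,c_1)=\frac{(\cos\chi,\sin\chi)}{r\cos\delta}.$$
Property 1 follows directly.

*Left boundary.* Since $\operatorname{sc}(iu,k)=i\operatorname{sn}(u,k')$, on the imaginary axis we have $x=i\xi$ with $\xi$ real and $|\xi|\le\sqrt{1-s}$. There $\phi$ is real, $|r|=1$ and $\delta=i\operatorname{artanh}\xi$. Hence $|a_0\pm ia_1|=1$ and $|c_0\pm ic_1|=|1\pm ix|=1\mp\xi$. This is property 2.

Integrating the bounded derivatives horizontally from this axis shows that $\operatorname{Im}\phi$, $\operatorname{Im}\delta$ and $\ln|r|$ are bounded on the strip. So all four functions are bounded.

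*Right boundary.* Let $g=\chi'$. By (10),
$$g=\cos2\phi-x\sin2\phi=\frac{\cos(\chi+\phi)}{\cos\delta},\qquad a_0c_0=\frac{1+g}2,\qquad a_1c_1=\frac{1-g}2.\tag{11}$$
Differentiating, and using $\phi'=-x\sin2\phi$, gives the pendulum equation
$$\chi''=-\sin2\phi\,\big[(1-x^2)\cos2\phi-2x\sin2\phi\big]=-s\cos2\chi.$$
At $\zeta=\mu$ we have $\sin2\phi=s/(2-s)=\cos2\delta$, with $\phi,\delta\in(0,\pi/4)$. Thus $\chi(\mu)=\pi/4$ and $g(\mu)=\tan\delta=\sqrt{1-s}$.

Write $\chi(\mu+i\tau)=\pi/4+i\eta(\tau)$. Then $\ddot\eta=-s\sinh2\eta$ with real initial data, so $\eta$ is real. Moreover, $g=\dot\eta$ and $\dot\eta^2+s\cosh2\eta=1$. Hence $g$ is real and $|g|<1$ on this line.

Next, (10) gives $-(\ln(r\cos\delta))'=\sin2\phi+x\cos2\phi=\sin(\chi+\phi)/\cos\delta$. Consequently,
$$\frac{c_0'}{c_0}=\frac{\sin\phi}{\cos\delta\cos\chi}=\frac s{1+g},\qquad\frac{c_1'}{c_1}=\frac{\cos\phi}{\cos\delta\sin\chi}=\frac s{1-g}.$$
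These logarithmic derivatives are real on the vertical line, so $|c_0|$ and $|c_1|$ are constant along it. Both equal
$$\Pi:=\frac1{r(\mu)}\sqrt{\frac{2-s}2}.$$
By (11), $|a_0|+|a_1|=1/\Pi$. This is property 3.

Finally,
$$s\mu-\ln\Pi=\frac12\ln\frac2{2-s}+s\int_0^\mu\frac{x^2}{1+x^2}\,d\zeta.$$
Substituting $d\zeta=dx/y$ gives property 4. ∎

*Proof of Theorem 3.* By continuity of $G$ and $f$, we may assume $t,t'\in(0,\pi/4)$. The environment $E$ is trivial. Write $Z=\sigma_z\otimes\sigma_z$ and $X=\sigma_x\otimes\sigma_x$. These operators commute, and each pair of eigenvalues $(\pm1,\pm1)$ occurs once.

For any two-qubit operator $W$ and $j,k\in\{0,1\}$, let $w_{jk}=\frac14\operatorname{tr}[Z^jX^kW]$. We claim that
$$\|W\|_{[1]}\ge2\sum_{j,k}|w_{jk}|,\tag{12}$$
with equality on the span of the operators $Z^jX^k$.

To see this, let $\xi=\frac12\sum_{j,k}\epsilon_{jk}\widehat{Z^jX^k}$ with $|\epsilon_{jk}|=1$. Its four terms are products of matching Bell vectors on $R_AA$ and $R_BB$. So for every $\mathcal Q$,
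$$\langle\xi|\Gamma^{\mathcal R^\pi\otimes\mathcal Q}|\xi\rangle=\tfrac12\operatorname{tr}\Gamma^{\mathcal Q}=1,\qquad\langle\xi|\widehat W\rangle=2\sum_{j,k}\bar\epsilon_{jk}w_{jk}.$$
Choosing the phases proves (12). For equality, note that every unitary qubit channel is bounded by $4\mathcal R^\pi$. Hence $\|Z^jX^k\|_{[1]}\le2$, and the triangle inequality applies.

Apply Lemma 4 to $t$ and to $t'$, marking the second set of objects with tildes. Evaluate the functions at $\mu z$ and $\tilde\mu z$ respectively, and define
$$F(z)=(a_0-ia_1Z)(\tilde a_0-i\tilde a_1X),\qquad\omega_z(W)=\tfrac14\operatorname{tr}\big[(c_0+ic_1Z)(\tilde c_0+i\tilde c_1X)W\big].$$

Property 1 gives $F(0)=U_{t,t'}$, $F'(0)=-(s\mu+\tilde s\tilde\mu)U_{t,t'}$ and $\omega_z(F(z))=1$. Differentiating the last identity gives $\omega_0'(U_{t,t'})=s\mu+\tilde s\tilde\mu$.

Property 2 gives $m_0(F)=1$ and $\|\omega_{i\tau}\|^*_{[0]}=1$. Property 3 and (12) give
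$$m_1(F)=\frac2{\Pi\widetilde\Pi},\qquad\|\omega_{1+i\tau}\|^*_{[1]}\le\frac{\Pi\widetilde\Pi}2.$$

The two bounds of Proposition 1 therefore coincide:
$$\tfrac{\ln2}2\,G[\mathcal U_{t,t'}]=\ln2+(s\mu-\ln\Pi)+(\tilde s\tilde\mu-\ln\widetilde\Pi).$$
By property 4, $G[\mathcal U_{t,t'}]=2+f(t)+f(t')$. Theorem 1 completes the proof. ∎
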